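# Efficient Estimation of the Shape in $r$-Largest Generalized Extreme-Value Models When Every Block Has Its Own Location and Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood theory for the $r$-largest generalized extreme-value ($r$GEV) model assumes that all blocks share one location and one scale. We ask what can be learned about the shape $k=-\gamma$ when every block has its own. With at most two order statistics per block, no test has nontrivial guaranteed power. With three or more, the maximizer of the likelihood of the within-block spacing ratios is strongly consistent, asymptotically normal and locally asymptotically minimax among all estimators. This holds for every real $k$, however the observations are divided among blocks. The information per excess increases with $r$ to $\max(k,1-k)^{-2}$, and we find the exact order of the information lost per block for every $k$. The loss is bounded if and only if $k<1/4$ or $k>1$. It is largest, of order $r/\log r$, at $k=1/2$. At the Gumbel point, seven order statistics from arbitrarily heterogeneous blocks are more informative than the maxima of identically distributed blocks.

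**Keywords:** Asymptotic efficiency; incidental parameters; information loss; marginal likelihood; nonstationary extremes; $r$ largest order statistics.

## 1 Introduction

Maximum likelihood in the generalized extreme-value (GEV) family has two thresholds, both caused by the moving endpoint. Consistency holds for $k<1$ and the root-$n$ normal theory for $k<1/2$ (Smith, 1985; Bücher and Segers, 2017). Park, Shin and Park (2026) obtained the same two ranges in the $r$GEV model of Smith (1986) and Tawn (1988), which retains the $r$ largest values of each of $n$ identically distributed blocks. In that model the lower order statistics reduce the variance, but they identify nothing that the maxima do not.

Real blocks differ through trends, climate oscillations, gaps in the record and changes of instrument. These differences are usually given some structure. Einmahl, de Haan and Zhou (2016) assume proportional tails. Dupuis, Engelke and Trapin (2023) use covariates and finitely many groups. Yoshida, Momoki and Kawano (2026) share a shape among a fixed set of clusters with separate scales. Chen, Li and Zhou (2022) average Hill estimators that use a fixed number of order statistics per group, which requires heavy tails and is not location invariant.

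The fixed-$r$ setting suggests a question that cannot be posed for block maxima. *Can the lower order statistics replace the assumption of identical blocks altogether, and at what price?* This is an incidental-parameter problem (Neyman and Scott, 1948) with two new parameters per block, both of which move the support. Removing such parameters by invariance is a classical idea (Kalbfleisch and Sprott, 1970; Moreira, 2009), and the closest earlier work applies invariance to a single sample. Müller and Wang (2017) use the density of a fixed number of self-normalized extremes. McRobie (2013) and Oorschot, Segers and Zhou (2023) use unbiased invariant statistics built from three log-spacings. Nagatsuka and Balakrishnan (2021) develop invariant likelihood inference, for all $k$, from one growing generalized Pareto sample. That is the case $n=1$ below, in which we claim no novelty for the estimator or its limit law. We know of no earlier efficiency theory for many blocks, and of no determination of the information lost.

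We show that three order statistics per block are necessary and sufficient. The marginal likelihood estimator, defined without any restriction on $k$, satisfies an exponential deviation bound (Theorem 3.1). It is asymptotically normal for every real $k$ (Theorem 5.2), and no estimator has smaller local minimax risk (Theorem 5.3). The information in one block is
$$
i_r(k)=\frac{r-1}{\max(k,1-k)^2}-\Delta_r(k).
$$
Theorem 4.2 gives the order of the loss $\Delta_r(k)$ for every $k$, with transitions at $1/4$, $1/2$ and $1$, and its explicit limit for $k<1/4$.

The main difficulty is that the marginal score is a ratio of integrals with no general closed form. We write it as a conditional expectation of the score of one curve of generalized Pareto laws that is regular on the whole real line. The loss then becomes a conditional variance along the orbits of the scale group, which can be bounded sharply from both sides.

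Section 2 introduces the model, Section 3 treats consistency, Section 4 the information, and Section 5 asymptotic normality and efficiency. Section 6 discusses the scope of the results. The longer proofs are collected in the appendix.

## 2 Model and preliminary results

### 2.1 The $r$GEV model with block effects

For $i=1,\dots,n$ let $T_{i1}<T_{i2}<\cdots$ be the arrival times of independent unit-rate Poisson processes. We observe
$$
X_i^{(j)}=\mu_i+\sigma_i\,\frac{1-T_{ij}^{\,k}}{k},\qquad j=1,\dots,r_i. \tag{2.1}
$$
All formulas are read by continuity at $k=0$. Thus block $i$ has the $r_i$GEV law with parameter $(\mu_i,\sigma_i,k)$. The block effects $\eta=(\mu_i,\sigma_i)_{i\le n}\in\{\mathbb R\times(0,\infty)\}^n$ are unknown. Unknown block lengths are included, since changing the rate of the $i$th process only changes $(\mu_i,\sigma_i)$.

We call $(r_1,\dots,r_n)$ the design and put $N=\sum_i(r_i-1)$. Unless stated otherwise, all $r_i\ge3$, and limits are taken along an arbitrary sequence of designs with $N\to\infty$. The true shape is $k_0$.

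Consider one block, and write $m=r-1$ throughout. The ratios $T_j/T_r$, $j\le m$, are the order statistics of $m$ independent uniform variables. After a uniformly random relabelling, the excesses $X^{(j)}-X^{(r)}$ are therefore $\sigma T_r^kY_j$, where $Y_1,\dots,Y_m$ are independent copies of
$$
Y=\frac{1-e^{-kH}}{k},\qquad H\sim\operatorname{Exp}(1).
$$
The variable $Y$ has the generalized Pareto density $f_k(y)=(1-ky)^{1/k-1}$ on $\{y>0,\ ky<1\}$. Dividing the excesses by their sum gives the maximal invariant $U=(Y_1,\dots,Y_m)/\sum_jY_j$. Its density on the open simplex is
$$
q_{r,k}(u)=\int_0^\infty t^{m-1}\prod_{j=1}^m f_k(tu_j)\,dt. \tag{2.2}
$$
This function is symmetric, so the relabelling has no effect. It is also positive for every $k$, so the support no longer moves. With $U_i$ the invariant of block $i$, define
$$
L(k)=\prod_{i=1}^nq_{r_i,k}(U_i),\qquad \widehat k\in\arg\max_{k\in\mathbb R}L(k),
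$$
where the maximizer is chosen as a measurable function of $U_1,\dots,U_n$. The law of $\widehat k$ does not depend on $\eta$.

### 2.2 The marginal score

Put
$$
v=\frac{Y}{1-kY}=\frac{e^{kH}-1}{k},\qquad s=(1-k)v-1.
$$
For $k>0$ we have $P(v>x)=(1+kx)^{-1/k}$, and for integers $p\ge1$,
$$
\mathbb Ev^p=\frac{p!}{(1-k)(1-2k)\cdots(1-pk)}\qquad(pk<1). \tag{2.3}
$$
The scores of the density of $cY$ with respect to $k$ and $\log c$ are $(H-1-s)/k$ and $s$. Let $g_k$ be the density of $c_kY$, where
$$
c_k=\frac1{1-k}\quad(k\le1/2),\qquad c_k=4k\quad(k\ge1/2).
$$
This curve is continuously differentiable. It follows the usual orthogonal parametrization up to $k=1/2$ and keeps the endpoint at $4$ afterwards. Its score is
$$
\psi=\frac{H-1-s}{k}+\frac{s}{\max(k,1-k)}=
\begin{cases}(H-v)/k+2v-1/(1-k),&k\le1/2,\\ (H-1)/k,&k\ge1/2.\end{cases} \tag{2.4}
$$
For $k<1/2$ we have $\mathbb Es^2=1/(1-2k)$ and $\mathbb E(Hs)=1/(1-k)$. Hence, for every $k$,
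$$
\mathbb E\psi=0,\qquad J(k):=\mathbb E\psi^2=\max(k,1-k)^{-2}\le4.
$$
A subscript $j$ denotes evaluation at $Y_j$, and $\Psi=\sum_{j\le m}\psi_j$.

**Lemma 2.1 (Regularity for every shape).** *The families $\{g_k\}$ and $\{q_{r,k}\}$ are differentiable in quadratic mean at every real $k$, with scores $\psi$ and $S_{r,k}(U)=\mathbb E_k(\Psi\mid U)$. For almost every $u$, the map $k\mapsto q_{r,k}(u)$ is locally absolutely continuous with derivative $q_{r,k}(u)S_{r,k}(u)$.*

The information $i_r(k)=\mathbb E_kS_{r,k}^2$ therefore satisfies
$$
i_r(k)=(r-1)J(k)-\Delta_r(k),\qquad \Delta_r(k)=\mathbb E_k\operatorname{Var}_k(\Psi\mid U)\ge0. \tag{2.5}
$$
We write $\mathcal I(k)=\sum_ii_{r_i}(k)$ and $S=\sum_iS_{r_i,k_0}(U_i)$.

### 2.3 Results from the literature

Differentiability in quadratic mean is abbreviated DQM. The proofs use the following facts.

**(R1)** Suppose that $k\mapsto p_k^{1/2}(y)$ is locally absolutely continuous for almost every $y$, and that at each $k$ it is differentiable for almost every $y$. If $\int(\partial_kp_k^{1/2})^2$ is finite and continuous in $k$, the family is DQM (Hájek, 1972, Appendix; the proof of van der Vaart, 1998, Lemma 7.6, applies).

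**(R2)** If a family is DQM with score $\dot\ell$, the family of laws of a statistic $T$ is DQM with score $\mathbb E(\dot\ell\mid T)$ (Le Cam and Yang, 1988; Bickel et al., 1993, Proposition A.5.5).

**(R3)** If $\tau$ has density proportional to $e^{-V}$ on an interval, with $V''>0$, then $\operatorname{Var}F(\tau)\le\mathbb E\{F'(\tau)^2/V''(\tau)\}$ for square integrable $F\in C^1$ (Brascamp and Lieb, 1976).

**(R4)** Suppose that a sequence of experiments indexed by $h\in\mathbb R$ is locally asymptotically normal with information one. For all estimators $\widetilde h$, possibly randomized, and all $C_0>0$,
$$
\sup_{F\text{ finite}}\ \liminf\ \max_{h\in F}\ \mathbb E_h\min\{(\widetilde h-h)^2,C_0\}\ge\mathbb E\min(\chi_1^2,C_0)
$$
(van der Vaart and Wellner, 1996, Theorem 3.11.5).

**(R5)** For $k<1/2$ the three-parameter $r$GEV family is DQM with nonsingular information matrix $I_r$ (Park, Shin and Park, 2026, Theorem 2.2 and Proposition 2.3, quoted there from their companion paper).

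## 3 Strong consistency

Neither a compact parameter set nor the condition $k<1$ is needed.

**Theorem 3.1 (Deviation bound).** *Almost surely, $L$ attains its supremum over $\mathbb R$. For every compact $K\subset\mathbb R$ there are $c,C>0$ such that, for all $k_0\in K$, all designs, all $\eta$ and all $t\ge0$,*
$$
P\Bigl\{\sup_{|k-k_0|\ge t}L(k)\ge L(k_0)\Bigr\}\le C(1+t^2)^{-cN}.
$$
*In particular, as blocks are added, every sequence of maximizers converges to $k_0$ almost surely.*

The proof, in Appendix B, follows the Hellinger method of Ibragimov and Has'minskii (1981). Pairing the excesses within each block reduces the separation of different shapes to the case $r=3$. Equation (2.5) controls the oscillation of the likelihood uniformly in the design.

## 4 The information and its loss

**Proposition 4.1 (Increasing returns).** *For every real $k$ we have $i_3(k)>0$, and $i_r(k)/(r-1)$ is nondecreasing in $r$. At the Gumbel point,*
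$$
i_r(0)=\frac{(r-1)^2(r-2)}{(r+1)(r+2)}. \tag{4.1}
$$

For $k<1/2$, $J(k)$ is the efficient information per observation in one long generalized Pareto sample with unknown scale. For $k\ge1/2$ it is the information when the endpoint is known. Thus $\Delta_r(k)$ measures the cost of having to start afresh in each block. Below, $\asymp$ means that the ratio is bounded above and below, for large $r$, by positive constants depending on $k$.

**Theorem 4.2 (Information lost per block).** *Let $r\to\infty$. If $k<1/4$, then*
$$
\Delta_r(k)\longrightarrow\frac{2(3-8k)}{(1-3k)^2(1-4k)}. \tag{4.2}
$$
*For the remaining shapes,*
$$
\Delta_r(k)\asymp
\begin{cases}
\log r,&k=1/4,\\
r^{2-1/(2k)},&1/4<k<1/2,\\
r/\log r,&k=1/2,\\
r^{2-2k},&1/2<k<1,\\
(\log r)^2,&k=1,\\
1,&k>1.
\end{cases}
$$
*In particular, $i_r(k)/(r-1)\uparrow J(k)$ for every real $k$.*

The transition at $1/4$ is the point at which the scale score $s$ loses its fourth moment. At $k=0$ the limit (4.2) equals $6$, in agreement with (4.1), which is proved independently.

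For identically distributed blocks and $k<1/2$, the information about the shape in one block is $i_r^{\rm hom}(k)=1/(I_r^{-1})_{33}$. It is attained by the maximum likelihood estimator (Park, Shin and Park, 2026, Theorem 4.4).

**Corollary 4.3 (Relative efficiency).** *For $k<1/2$ we have $i_r(k)\le i_r^{\rm hom}(k)$, and $i_r(k)/i_r^{\rm hom}(k)\to1$ as $r\to\infty$.*

Formula (4.1) gives the following asymptotic standard deviations of $\sqrt n\,\widehat k$ at $k_0=0$.

| $r$ | 3 | 4 | 5 | 6 | 7 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| $i_r(0)^{-1/2}$ | 2.236 | 1.291 | 0.935 | 0.748 | 0.632 | 0.451 | 0.267 |

For identically distributed blocks, the corresponding values are $0.690$ for $r=1$, from the information matrix of Prescott and Walden (1980), and $0.339$ for $r=7$ (Park, Shin and Park, 2026, Section 5). Going from one order statistic to seven can therefore be used to halve the standard error. It can instead be used to drop every assumption on the locations and scales, and the standard error still falls slightly.

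## 5 Asymptotic normality and efficiency

**Lemma 5.1 (Local asymptotic normality).** *For all real $k_0$ and $h$,*
$$
\log\frac{L(k_0+h/\sqrt N)}{L(k_0)}=\frac{hS}{\sqrt N}-\frac{h^2\mathcal I(k_0)}{2N}+o_p(1),
\qquad \frac{S}{\sqrt{\mathcal I(k_0)}}\rightsquigarrow\mathcal N(0,1).
$$

**Theorem 5.2 (Asymptotic linearity and normality).** *For every real $k_0$ and every sequence of designs with $N\to\infty$,*
$$
\sqrt{\mathcal I(k_0)}\,(\widehat k-k_0)=\frac{S}{\sqrt{\mathcal I(k_0)}}+o_p(1)\rightsquigarrow\mathcal N(0,1),
$$
*with convergence of all moments. Moreover, $2\log\{L(\widehat k)/L(k_0)\}\rightsquigarrow\chi^2_1$.*

***Proof.*** Put $Z_N(h)=L(k_0+h/\sqrt N)/L(k_0)$. By Lemma 2.1 and (2.5),
$$
\mathbb E\int_{-M}^M\bigl(\partial_hZ_N^{1/2}\bigr)^2dh=\int_{-M}^M\frac{\mathcal I(k_0+h/\sqrt N)}{4N}\,dh\le2M.
$$
By the Cauchy–Schwarz inequality, the Hölder-$1/2$ constants of $Z_N^{1/2}$ on $[-M,M]$ are $O_p(1)$. The quadratic in Lemma 5.1 has $O_p(1)$ coefficients, so that expansion holds uniformly on $[-M,M]$.

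Theorem 3.1 gives $\sqrt N(\widehat k-k_0)=O_p(1)$, and Proposition 4.1 gives $i_3(k_0)/2\le\mathcal I(k_0)/N\le4$. The maximizer and the maximum of $\log Z_N$ therefore differ by $o_p(1)$ from those of the quadratic. This proves the expansion and both limit laws.

Finally, for $N\ge N_0$, Theorem 3.1 gives
$$
P(\sqrt N|\widehat k-k_0|\ge x)\le C(1+x^2/N)^{-cN}\le C(1+x^2/N_0)^{-cN_0}. \tag{5.1}
$$
Since $N_0$ is arbitrary, all moments converge. ∎

For a set $\mathcal C\subset\mathbb R\times(0,\infty)$ and any estimator $\widetilde k$ based on the full data, define the local risk
$$
\mathcal R(\widetilde k;M,\mathcal C)=\sup_{|k-k_0|\le M/\sqrt N}\ \sup_{\eta\in\mathcal C^n}\ \mathcal I(k_0)\,\mathbb E_{k,\eta}(\widetilde k-k)^2.
$$

**Theorem 5.3 (Optimality).** *Let $k_0\in\mathbb R$.*

*(i) If $r_i\le2$ for all $i$, then every test $\phi$ and every $k_1$ satisfy $\inf_\eta\mathbb E_{k_1,\eta}\phi\le\sup_\eta\mathbb E_{k_0,\eta}\phi$.*

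*(ii) Let all $r_i\ge3$ and $\mathcal C=\mathbb R\times(0,\infty)$. Then $\mathcal R(\widehat k;M,\mathcal C)\to1$ for every $M$, whereas every estimator sequence satisfies*
$$
\lim_{M\to\infty}\liminf_{N\to\infty}\mathcal R(\widetilde k;M,\mathcal C)\ge1.
$$

*(iii) Let $r_i=r\ge3$ be fixed. For every $\varepsilon>0$ there is a compact $\mathcal C$, not depending on $n$, for which the lower bound in (ii) holds with $1-\varepsilon$ in place of $1$.*

Parts (i) and (ii) use the Hunt–Stein averaging idea (Lehmann and Romano, 2005, Chapter 8). Part (iii) shows that the bound is not an artefact of block effects whose range grows with $n$.

## 6 Discussion

### 6.1 Relation to the theory for identical blocks

With identical blocks, the threshold $k=1/2$ limits the normal theory and is the same for all $r$. With block effects, the normal theory holds for all $k$, and the threshold is in the number of order statistics, at $r=3$. The value $1/2$ reappears as the shape at which long blocks recover the information most slowly, with a relative loss of order $1/\log r$.

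The invariants $U_i$ are functions of the arrival times and $k$ alone. Theorems 3.1 and 5.2 therefore remain valid when the effects in (2.1) are random and serially dependent, even if they depend on earlier extremes.

### 6.2 Scope and extensions

The $r$GEV law is taken to be exact within each block, and the shape is common to all blocks. Approximation bias and clustering are not treated. Only the shape is estimated, since a return level for a future block requires a model for the effects of that block.

The optimality in Theorem 5.3 is of minimax type, and it does not exclude gains for particular distributions of the effects. For $k\ge1/4$ we have determined the order of $\Delta_r(k)$ but not its leading constant.

## 7 Conclusion

Three order statistics per block suffice to estimate the shape at the parametric rate without any model for location and scale, and two do not. The marginal likelihood gives minimax efficient estimates and valid likelihood ratio intervals for every real shape. For $k<1/4$, which includes all heavy tails, the price is a bounded number of order statistics per block.

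# Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $m$ or on the design.

## A Proof of Lemma 2.1

For $0<y<4$, the map $k\mapsto g_k^{1/2}(y)$ is continuously differentiable on $\mathbb R$. For $y>4$, let $k^*\in(0,1/2)$ solve $k^*(1-k^*)y=1$. The map is smooth for $k<k^*$ and vanishes for $k\ge k^*$. Since the exponent $(1/k-1)/2$ exceeds $1/2$ near $k^*$, it is continuous at $k^*$, with derivative $O\{(k^*-k)^{-1/2}\}$. It is thus locally absolutely continuous in both cases. At a given $k$ it is differentiable for all $y$ except possibly the endpoint. The information $J$ is continuous, so (R1) applies.

The statistic $U$ is unchanged when all $Y_j$ are multiplied by $c_k$. Hence (R2) gives the claim for $\{q_{r,k}\}$, and (2.2) holds with $g_k$ in place of $f_k$. For every $M$,
$$
\int\!\!\int_{-M}^M\!\int_0^\infty t^{m-1}\Bigl|\partial_k\prod_jg_k(tu_j)\Bigr|\,dt\,dk\,du=\int_{-M}^M\mathbb E_k|\Psi|\,dk<\infty.
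$$
Also $q_{r,0}=\Gamma(m)$ is finite. By Fubini's theorem, for almost every $u$ and all $k$,
$$
q_{r,k}(u)=q_{r,0}(u)+\int_0^kq_{r,x}(u)S_{r,x}(u)\,dx.\qquad∎
$$

## B Proof of strong consistency

Let $\rho_r(k)=\int(q_{r,k}\,q_{r,k_0})^{1/2}$.

**Lemma B.1 (Separation).** *For every compact $K$ there is $c>0$ such that $\rho_r(k)\le\{1+(k-k_0)^2\}^{-cm}$ for all $r\ge3$, $k_0\in K$ and $k\in\mathbb R$.*

***Proof.*** The ratios $Y_{2j-1}/(Y_{2j-1}+Y_{2j})$, $j\le\lfloor m/2\rfloor$, are independent functions of $U$, each with density $q_{3,k}$. Passing to a statistic cannot decrease the affinity, so $\rho_r\le\rho_3^{\lfloor m/2\rfloor}\le\rho_3^{m/3}$. It remains to treat $r=3$.

We use the statistic of McRobie (2013) and Oorschot, Segers and Zhou (2023),
$$
\kappa=\log\frac{Y_1Y_2}{(Y_1-Y_2)^2}=\log\frac{Q}{(1-Q)^2},\qquad Q=\frac{\min(Y_1,Y_2)}{\max(Y_1,Y_2)}.
$$
The variables $H_*=\min(H_1,H_2)$ and $H^*=|H_1-H_2|$ are independent exponentials with rates $2$ and $1$, and
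$$
|Y_1-Y_2|=e^{-kH_*}(1-e^{-kH^*})/k.
$$
Hence $\mathbb E_k\kappa=2k\,\mathbb EH_*=k$. Since $|\log Y-\log H|\le|k|H$, the moment $\mathbb E_k\kappa^2$ is locally bounded in $k$. By the Cauchy–Schwarz inequality,
$$
(k-k_0)^2=\Bigl\{\int\kappa\,(q_{3,k}-q_{3,k_0})\Bigr\}^2\le4\{1-\rho_3(k)\}\,(\mathbb E_k\kappa^2+\mathbb E_{k_0}\kappa^2). \tag{B.1}
$$
For $k$ in a bounded set this gives $\rho_3(k)\le e^{-c(k-k_0)^2}\le\{1+(k-k_0)^2\}^{-c}$.

Now let $x=|k|^{1/2}$ be large. We have $Q\ge1-e^{-kH_*}$ for $k>0$, and $Q\le e^{-|k|H^*}$ for $k<0$. In both cases $\min(H_*,H^*)\ge1/x$ implies the event $F=\{|\kappa|\ge x/2\}$. Thus $P_k(F^c)\le3/x$, while $P_{k_0}(F)\le C/x^2$. It follows that
$$
\rho_3(k)\le P_k(F^c)^{1/2}+P_{k_0}(F)^{1/2}\le C|k|^{-1/4}.
$$
For large $|k|$ this is at most $\{1+(k-k_0)^2\}^{-1/10}$. ∎

***Proof of Theorem 3.1.*** Put $Z(k)=L(k)/L(k_0)$ and $x=k-k_0$. Lemma B.1, Lemma 2.1 and (2.5) give, for some $c>0$,
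$$
\mathbb EZ^{1/2}\le(1+x^2)^{-4cN},\qquad \mathbb E(\partial_kZ^{1/2})^2=\frac{\mathcal I(k)}4\le\frac{CN}{1+x^2}.
$$
Since $\partial_kZ^{3/4}=\frac32Z^{1/4}\partial_kZ^{1/2}$, the Cauchy–Schwarz inequality yields
$$
\mathbb E\int_{|k-k_0|\ge t}|\partial_kZ^{3/4}|\,dk\le C\sqrt N\int_t^\infty(1+x^2)^{-1/2-2cN}dx\le C(1+t^2)^{-cN}. \tag{B.2}
$$
The last step uses
$$
\int_0^\infty(1+x^2)^{-1/2-cN}dx=\frac{\sqrt\pi\,\Gamma(cN)}{2\Gamma(cN+1/2)}\le\frac C{\sqrt N}.
$$

Taking $t=0$ shows that $Z^{3/4}$ almost surely has finite total variation, and hence has limits at $\pm\infty$. These limits are zero because $\mathbb EZ^{1/2}\to0$ as $|k|\to\infty$. The continuous function $Z$ therefore attains its supremum. Moreover, $\sup_{|k-k_0|\ge t}Z^{3/4}$ is at most the random integral in (B.2). Markov's inequality gives the deviation bound, and the Borel–Cantelli lemma gives strong consistency. ∎

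## C The information

***Proof of Proposition 4.1.*** By DQM, $1-\rho_3(k)=i_3(k_0)(k-k_0)^2/8+o\{(k-k_0)^2\}$. Hence (B.1) forces $i_3(k_0)>0$.

For monotonicity we use the subsample argument that Kagan et al. (2014) apply to Pitman estimators. Let $\bar S$ be the average of $S_{r,k}$ over the $m+1$ subsamples of size $m$ from $Y_1,\dots,Y_{m+1}$. It is scale invariant, so
$$
\mathbb E(\bar S\,S_{r+1,k})=\mathbb E\Bigl(\bar S\sum_{j\le m+1}\psi_j\Bigr)=i_r(k).
$$
The variance bound for $U$-statistics (Hoeffding, 1948, Theorem 5.2) gives $\mathbb E\bar S^2\le m\,i_r(k)/(m+1)$. The Cauchy–Schwarz inequality now gives $i_r(k)/m\le i_{r+1}(k)/(m+1)$.

At $k=0$ we have $\psi=2Y-1-Y^2/2$. The sum $\sum_jY_j$ is $\operatorname{Gamma}(m,1)$ and independent of $U$, which is uniform on the simplex. Thus $S_{r,0}=m-\frac12m(m+1)\|U\|^2$. The Dirichlet moments are
$$
\mathbb E\|U\|^2=\frac2{m+1},\qquad \mathbb E\|U\|^4=\frac{4(m+5)}{(m+1)(m+2)(m+3)},
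$$
and (4.1) follows. ∎

### Calculus along the scale orbits

Let $k\le1/2$. Write $D=y\,d/dy$ on functions of one variable, and $D=\sum_jy_j\partial_{y_j}$ on functions of $m$ variables. Then $DH=v$ and $Dv=v(1+kv)$, so
$$
a:=D\psi=2v-(1-2k)v^2,\qquad b:=Ds=(1-k)v(1+kv)>0.
$$
Given $U$, the variable $\tau=\log\sum_jY_j$ has density proportional to
$$
e^{-V(\tau)}=\prod_jY_jf_k(Y_j)=\prod_jv_je^{-H_j}.
$$
This density vanishes at both ends of its interval of support. Differentiation in $\tau$ is the operator $D$, and $V'=\sum_js_j$, $V''=\sum_jb_j$. By (R3),
$$
\mathbb E\operatorname{Var}(F\mid U)\le\mathbb E\frac{(DF)^2}{\sum_jb_j},\qquad\text{and in particular}\qquad \Delta_r\le\mathbb E\frac{(\sum_ja_j)^2}{\sum_jb_j}. \tag{C.1}
$$
For $k<1/2$, (2.3) gives $\mathbb Ea=\mathbb Es=0$ and $\mathbb Eb=\mathbb Es^2=\nu$, where $\nu=1/(1-2k)$.

**Lemma C.1 (Functions orthogonal to the invariants).** *Let $k<1/2$. Let $\chi$ be a centered, locally Lipschitz function of $Y$ such that $\chi$ and $D\chi$ are bounded. Put $w=\chi s-D\chi$ and*
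$$
W=\Bigl(\sum_j\chi_j\Bigr)\Bigl(\sum_js_j\Bigr)-\sum_j(D\chi)_j.
$$
*Then $\mathbb Ew=0$, $\mathbb E(W\mid U)=0$, $\mathbb E(\Psi W)=m\,\mathbb E(a\chi)$, and*
$$
\mathbb EW^2=m(m-1)\bigl\{\nu\,\mathbb E\chi^2+(\mathbb E\chi s)^2\bigr\}+m\,\mathbb Ew^2.
$$

***Proof.*** The function $We^{-V}$ is the $\tau$-derivative of $-e^{-V}\sum_j\chi_j$, which vanishes at both ends. Hence $\mathbb E(W\mid U)=0$.

Since $(yf_k)'=-sf_k$, integration by parts gives $\mathbb E(\varphi s)=\mathbb ED\varphi$ for $\varphi=\chi$ and for $\varphi=\psi\chi$. There are no boundary terms, because $(1+|\psi|)ve^{-H}\to0$ at both ends when $k<1/2$. Thus $\mathbb Ew=0$ and $\mathbb E(\psi w)=\mathbb E(a\chi)$.

Finally, $W=\sum_{j\ne l}\chi_js_l+\sum_jw_j$. The first sum is orthogonal to every square integrable function of a single $Y_j$, and the two remaining formulas follow. ∎

### Proof of Theorem 4.2

**Step 1: $k<1/4$.** By (2.3),
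$$
\frac{\mathbb Ea^2}{\nu}=\frac8{(1-3k)(1-4k)},\qquad \beta:=\frac{\mathbb E(as)}{\nu}=-\frac2{1-3k}. \tag{C.2}
$$
Let $\chi$ be a smooth function with compact support inside the range of $Y$, minus its mean. Put $F=\Psi-W/(m\nu)$. Since $\mathbb E(W\mid U)=0$, the triangle inequality and (C.1) give
$$
\Bigl|\Delta_r^{1/2}-\frac{\|W\|_2}{m\nu}\Bigr|^2\le\mathbb E\frac{(DF)^2}{m\bar b}, \tag{C.3}
$$
where a bar denotes an average over $j\le m$. Here
$$
DF=\sum_ja_j-\nu^{-1}\Bigl\{\bar b\sum_j\chi_j+\overline{D\chi}\sum_js_j-\overline{D^2\chi}\Bigr\}.
$$
By the law of large numbers and the central limit theorem, $(DF)^2/(m\bar b)$ converges in law to the square of a centered normal variable with variance
$$
e(\chi)=\nu^{-1}\,\mathbb E\bigl\{a-\chi-\nu^{-1}(\mathbb E\chi s)\,s\bigr\}^2.
$$

We check uniform integrability. Since $b\ge cHe^{-2|k|H}$, we have $\mathbb Eb^{-\delta}<\infty$ for some $\delta>0$. For any $p>0$ and $m\ge p/\delta$, the arithmetic–geometric mean inequality and Jensen's inequality give
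$$
\mathbb E\bar b^{-p}\le(\mathbb Eb^{-p/m})^m\le(\mathbb Eb^{-\delta})^{p/\delta}.
$$
Because $k<1/4$, the variables $a$, $b$ and $s$ have moments of some order greater than two. Now
$$
\frac{(DF)^2}{m\bar b}\le C\bigl\{\bar b^{-1}(1+m\bar a^2+m\bar s^2)+\bar b\,m\bar\chi^2\bigr\}.
$$
By the Marcinkiewicz–Zygmund and Hölder inequalities, the right side is bounded in $L^p$ for some $p>1$ and all large $m$. The right side of (C.3) therefore tends to $e(\chi)$.

By Lemma C.1,
$$
\frac{\|W\|_2^2}{(m\nu)^2}\longrightarrow\frac{\mathbb E\chi^2}{\nu}+\frac{(\mathbb E\chi s)^2}{\nu^2}.
$$
Now let $\chi\to a-\beta s/2$ in $L^2$. Then $\mathbb E(\chi s)/\nu\to\beta/2$, so $e(\chi)\to0$, and the last limit tends to $\mathbb Ea^2/\nu-\beta^2/2$. By (C.2) and (C.3), this proves (4.2).

**Step 2: $1/4\le k<1/2$.** Put $\chi_0=\min(v^2,m)$ and $d=\mathbb E(v^2\chi_0)$, so that $d\le Cm$. The tail of $v$ gives $d\asymp\log m$ for $k=1/4$ and $d\asymp m^{2-1/(2k)}$ for $k>1/4$. We show that $\Delta_r\asymp d$.

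For the upper bound, note that $|a|\le Cb\le C(1+v^2)$. Write $a=a'+a''$ with $a''=a\mathbf 1\{v^2>m\}$. Then $m\,\mathbb E|a''|\le Cd$, and $(\sum_ja_j'')^2/\sum_jb_j\le C\sum_j|a_j''|$. Since $\mathbb Ea'=-\mathbb Ea''$,
$$
\mathbb E\Bigl(\sum_ja_j'\Bigr)^2\le m\,\mathbb Ea'^2+(m\,\mathbb Ea'')^2\le C(md+d^2)\le Cmd.
$$
Hence the event $\{\bar b\ge\nu/2\}$ contributes at most $Cd$ to the bound (C.1). Its complement has exponentially small probability, because the $b_j$ are independent and nonnegative. On the complement the integrand is at most $C\sum_jb_j\le Cm$. Thus $\Delta_r\le Cd$.

For the lower bound, take $\chi=\chi_0-\mathbb E\chi_0$. Then $\mathbb E\chi^2\le\mathbb E\chi_0^2\le d$. Also $|w|\le C(1+\chi_0)(1+v)$, so $\mathbb Ew^2\le Cmd$. Lemma C.1 gives $\mathbb EW^2\le Cm^2d$. For large $m$,
$$
-\mathbb E(a\chi)=(1-2k)d-2\,\mathbb E(v\chi_0)\ge(1-2k)d-C\sqrt d\ge cd.
$$
As $W$ is orthogonal to functions of $U$, we conclude that $\Delta_r\ge\{\mathbb E(\Psi W)\}^2/\mathbb EW^2\ge cd$.

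**Step 3: upper bound at $k=1/2$.** Here $a=2v$ and $b\ge v^2/4$. Thus $\Delta_r\le16\,\mathbb EQ_m$, where $Q_m=(\sum_jv_j)^2/\sum_jv_j^2\le m$. By the Cauchy–Schwarz inequality,
$$
Q_m\le\frac{2\bigl(\sum_jv_j\mathbf 1\{v_j\le m\}\bigr)^2}{\sum_jv_j^2}+2\,\#\{j:v_j>m\}.
$$
Since $\mathbb Ev<\infty$, the numerator has mean $O(m^2)$ and the last term has mean $O(1)$.

The sum $\sum_j\min(v_j^2,\sqrt m)$ has mean of order $m\log m$ and variance $O(m^{3/2}\log m)$. By Chebyshev's inequality, $\sum_jv_j^2\ge cm\log m$ outside an event of probability $O(m^{-1/2})$. Hence $\mathbb EQ_m\le Cm/\log m+C\sqrt m$.

**Step 4: upper bounds for $k>1/2$.** For $k\ge1/2$, (2.4) gives
$$
k^2\Delta_r=\mathbb E\xi^2,\qquad \xi=G-\mathbb E(G\mid U),\qquad G=\sum_jH_j. \tag{C.4}
$$
The variables $z_j=e^{-H_j}$ are uniform. Let $z=\min_jz_j$, and let $\sum'$ denote the sum over the other $m-1$ indices. For these indices,
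$$
-\log\Bigl(1-\frac{Y_j}{\max_lY_l}\Bigr)=kH_j+\zeta_j,\qquad \zeta_j=\log\frac{1-z^k}{1-(z/z_j)^k}.
$$
The left side is a function of $U$. Thus $G$ differs from a function of $U$ by $\max_jH_j-k^{-1}\sum'\zeta_j$. Since $\operatorname{Var}(\max_jH_j)\le\pi^2/6$, we obtain $\Delta_r\le C+C\,\mathbb E(\sum'\zeta_j)^2$.

We have $0\le\zeta_j\le\lambda(z_j/z)$, where $\lambda(x)=-\log(1-x^{-k})$. This function is square integrable on $(1,\infty)$ because $k>1/2$. Given $z$, the other $z_j$ are independent and uniform on $(z,1)$, so
$$
\mathbb E(\zeta_j^2\mid z)\le\frac{Cz}{1-z},\qquad \mathbb E(\zeta_j\mid z)\le\frac z{1-z}\int_1^{1/z}\lambda(x)\,dx\le\frac{C\omega(z)}{1-z}.
$$
Here $\omega(z)$ is $z^k$, $z\log(e/z)$ or $z$, according as $k<1$, $k=1$ or $k>1$. The density of $z$ is $m(1-z)^{m-1}$. For $m\ge4$ it follows that
$$
\mathbb E\Bigl({\sum}'\zeta_j\Bigr)^2\le Cm\int_0^1\{mz+m^2\omega(z)^2\}\,e^{-(m-3)z}\,dz.
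$$
This is $O(m^{2-2k})$, $O(\log^2m)$ or $O(1)$ in the three cases.

**Step 5: lower bounds for $k\ge1/2$.** We use a two-point comparison in the manner of Chapman and Robbins (1951). Let $0<\varepsilon<1$. The samples $\mathbf Y=(Y_j)_{j\le m}$ and $\mathbf Y'=\mathbf Y/(1+\varepsilon)$ have the same invariant $U$, so
$$
\xi(\mathbf Y)-\xi(\mathbf Y')=G(\mathbf Y)-G(\mathbf Y')=\frac1k\sum_j\log\Bigl(1+\frac{\varepsilon kv_j}{1+\varepsilon}\Bigr). \tag{C.5}
$$
The density of the law of $Y/(1+\varepsilon)$ with respect to that of $Y$ is
$$
\ell=(1+\varepsilon)(1-\varepsilon kv)^{1/k-1}\mathbf 1\{\varepsilon kv<1\}.
$$

Suppose that $1/2\le k\le1$. Then $|\ell-1|\le C\{\varepsilon+\min(1,\varepsilon v)\}$. Hence $\mathbb E(\ell-1)^2$ is $O\{\varepsilon^2\log(1/\varepsilon)\}$ for $k=1/2$ and $O(\varepsilon^{1/k})$ for $k>1/2$. Choose $\varepsilon=(m\log m)^{-1/2}$ in the first case and $\varepsilon=m^{-k}$ in the second. In both cases $\mathbb E\prod_j\ell_j^2\le C$.

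The left side of (C.5) then has mean $-\mathbb E(\xi\prod_j\ell_j)\le C\|\xi\|_2$. The right side has mean at least $cm\varepsilon\,\mathbb E(v\mathbf 1\{v\le1/\varepsilon\})$. This is at least $cm\varepsilon$ for $k<1$, and at least $cm\varepsilon\log(1/\varepsilon)$ for $k=1$. By (C.4), we obtain the lower bounds $m/\log m$, $m^{2-2k}$ and $\log^2m$.

Suppose that $k>1$, and take $\varepsilon=(4m)^{-k}$. Now $\ell\ge1$ wherever $\ell>0$. The total variation distance between the laws of $\mathbf Y$ and $\mathbf Y'$ is therefore at most $mP(\varepsilon kv\ge1)\le m\varepsilon^{1/k}=1/4$. With probability greater than $1/2$, some $H_j$ exceeds $\log m$. In that case $kv_j\ge m^k/2$, and (C.5) is at least $\delta=k^{-1}\log(1+4^{-k-1})$. Therefore
$$
\tfrac12\le P\{|\xi(\mathbf Y)|\ge\delta/2\}+P\{|\xi(\mathbf Y')|\ge\delta/2\}\le2P\{|\xi(\mathbf Y)|\ge\delta/2\}+\tfrac14,
$$
and $\mathbb E\xi^2\ge\delta^2/32$.

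In all cases $\Delta_r=o(r)$, which together with Proposition 4.1 gives the last assertion. ∎

***Proof of Corollary 4.3.*** By (R5), $i_r^{\rm hom}(k)$ is the least information along smooth curves $k\mapsto(\mu,\sigma,k)$. By (R2), each such information is at least $i_r(k)$.

Take the curve $\mu=c_k(1-r^{-k})/k$, $\sigma=c_kr^{-k}$. The block then consists of the $r$ largest points of a Poisson process whose expected number of points above $x$ is $r(1-kx/c_k)^{1/k}$. Its intensity is $r$ times the formula for $g_k$, continued to negative $x$. Regard (2.4) as a function $\psi(H)$ of a real argument. The score of the block is the compensated Poisson integral
$$
\sum_{j\le r}\psi\{\log(r/T_j)\}-\int_0^{T_r}\psi\{\log(r/t)\}\,dt.
$$
Its variance is $r\int_0^\infty\psi(-\log x)^2P(T_r>rx)\,dx$. For $x\ne1$ the probability tends to $\mathbf 1\{x<1\}$, and for $x>1$ it is at most $xe^{1-x}$ by Chernoff's bound. By dominated convergence the integral tends to $J(k)$. Hence $i_r(k)\le i_r^{\rm hom}(k)\le r\{J(k)+o(1)\}$, and Theorem 4.2 completes the proof. ∎

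## D Local asymptotic normality and lower bounds

***Proof of Lemma 5.1.*** Fix $r$, and let $n_r\le N$ be the number of blocks of that size. The asserted expansion holds for these blocks alone. Along subsequences on which $n_r\to\infty$ and $n_r/N$ converges, this follows from DQM (van der Vaart, 1998, Theorem 7.2). If $n_r$ stays bounded, all terms tend to zero.

By a diagonal argument there is a sequence $r^*\to\infty$ such that the expansion holds for all blocks with $r_i\le r^*$ together, and such that
$$
\max_{r\le r^*}\mathbb E\bigl(S_{r,k_0}^2\mathbf 1\{|S_{r,k_0}|>N^{1/4}\}\bigr)\to0. \tag{D.1}
$$
Call the other blocks long, and let $N'$ be their total number of excesses. Passing to a subsequence, assume that $N'J(k_0)/N\to\alpha$.

Let $\Xi=N^{-1/2}\sum\psi_{ij}$, with the sum over the excesses of the long blocks. Let $\mathcal U$ be the $\sigma$-field generated by their invariants, and put $\bar\Xi=\mathbb E(\Xi\mid\mathcal U)$. This is their contribution to $S/\sqrt N$. By Theorem 4.2,
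$$
\mathbb E(\Xi-\bar\Xi)^2=\frac1N\sum_{\rm long}\Delta_{r_i}(k_0)\le\sup_{r>r^*}\frac{\Delta_r(k_0)}{r-1}\to0. \tag{D.2}
$$
In particular, their contribution to $\mathcal I(k_0)/N$ tends to $\alpha$.

Let $\Lambda$ be the likelihood ratio of $g_{k_0+h/\sqrt N}$ to $g_{k_0}$ for the $N'$ unobserved variables $c_{k_0}Y_{ij}$. By Lemma 2.1 and (D.2),
$$
\Lambda=\Lambda_0+o_p(1),\qquad \Lambda_0=\exp(h\bar\Xi-h^2\alpha/2).
$$
Both converge in law to a positive variable $\Lambda_\infty$ with mean one, and $\Lambda_0$ is $\mathcal U$-measurable.

The marginal likelihood ratio $Z'$ of the long blocks satisfies $\mathbb EZ'=1$ and $Z'\ge\mathbb E(\Lambda\mid\mathcal U)$. The inequality allows for the moving support of $g_k$. Comparing $Z'$ with $\mathbb E(\Lambda\wedge C_0\mid\mathcal U)$ gives, for every $C_0>0$,
$$
\mathbb E|Z'-\Lambda_0\wedge C_0|\le1-\mathbb E(\Lambda\wedge C_0)+\mathbb E|\Lambda\wedge C_0-\Lambda_0\wedge C_0|\longrightarrow1-\mathbb E(\Lambda_\infty\wedge C_0).
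$$
Letting $C_0\to\infty$ shows that $Z'=\Lambda_0+o_p(1)$. This is the expansion for the long blocks.

By (D.2), $S$ equals, up to $o_p(\sqrt N)$, the sum of the scores of the short blocks and of the $\psi_{ij}$ of the long blocks. These terms are independent, and their total variance is $\mathcal I(k_0)+o(N)$, which is of order $N$. They satisfy Lindeberg's condition by (D.1) and $\mathbb E\psi^2<\infty$. ∎

***Proof of Theorem 5.3.*** We now list the coordinates of $U$ in decreasing order, which changes neither likelihood ratios nor scores. A block $\mathbf X$ with $r\ge2$ is then equivalent to $(A,B,U)$, where
$$
A=X^{(r)},\qquad B=\sum_{j<r}(X^{(j)}-X^{(r)}).
$$
Let $\Pi_R$ be the law under which $\mu$ and $\log\sigma$ are independent and uniform on $[-e^{2R},e^{2R}]$ and $[-R,R]$. Take an $r$GEV block $\mathbf X^0$ and an independent pair $(\mu,\sigma)\sim\Pi_R$, and set $\mathbf X=\mu+\sigma\mathbf X^0$. Then $U=U^0$ and $(A,B)=(\mu+\sigma A^0,\sigma B^0)$.

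Given $\mathbf X^0$, the total variation distance between the law of $(A,B)$ and $\Pi_R$ is at most $\min\{1,\ |A^0|e^{-R}+|\log B^0|/R\}$. By dominated convergence,
$$
\varepsilon_R:=d_{\rm TV}\bigl\{\mathcal L(\mathbf X^0,A,B),\ \mathcal L(\mathbf X^0)\otimes\Pi_R\bigr\}\to0\qquad(R\to\infty). \tag{D.3}
$$

(i) We may assume that all $r_i=2$, so that the $U_i$ are constant. Draw the effects independently from $\Pi_R$. By (D.3), the laws of the data under $k_0$ and under $k_1$ are both within $o(1)$ of $\Pi_R^n$ as $R\to\infty$. The difference between the average values of $\mathbb E\phi$ under $k_0$ and $k_1$ therefore tends to zero, which proves the claim.

(ii) The expansion in Lemma 5.1 is uniform for bounded $h$, by the proof of Theorem 5.2. Le Cam's third lemma then shows that $\mathcal I(k_0)^{1/2}(\widehat k-k)$ is asymptotically standard normal under every sequence $k=k_0+O(N^{-1/2})$. The bound (5.1) is locally uniform in the true shape. Hence $\mathcal R(\widehat k;M,\mathcal C)\to1$.

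For the lower bound, fix a finite set $F\subset\mathbb R$ and the loss $\min(x^2,C_0)$. Consider the shapes $k_0+h\,\mathcal I(k_0)^{-1/2}$ with $h\in F$. Given $\widetilde k$, replace its arguments $(A_i,B_i)$ by independent draws from $\Pi_R$. This gives a randomized estimator based on $U_1,\dots,U_n$.

By (D.3), for each design we can choose $R$ so large that, for all $h\in F$, the risk of this estimator is within $1/N$ of the $\Pi_R^n$-average risk of $\widetilde k$. An average over $\eta$ is at most the supremum. Apply (R4) to the experiments generated by $U_1,\dots,U_n$, and let $C_0\to\infty$.

(iii) Let $\mathbf X^0$ have parameter $(0,1,k)$ if $k_0<1/2$, and $(-1,k,k)$ if $k_0\ge1/2$. The first curve is DQM at $k_0$ by (R5). On the second, $\log(-X^{0(j)})=k\log T_j$. This is a scale family on a fixed cone, with a smooth positive density and finite information, so it is DQM by (R1). Let $\dot\ell(\mathbf X^0)$ be the score at $k_0$.

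By (R2), $\mathbb E(\dot\ell\mid U)=S_{r,k_0}$. Also by (R2), the mixture model $\mathbf X=\mu+\sigma\mathbf X^0$ is DQM with information
$$
i_r(k_0)+\|\mathbb E(\varphi\mid A,B,U)\|_2^2,\qquad \varphi=\dot\ell-S_{r,k_0}.
$$
We claim that the last term tends to zero as $R\to\infty$. Conditional expectation is an $L^2$ contraction, so it suffices to treat functions $\varphi(\mathbf X^0)$ with $|\varphi|\le C_0$ and $\mathbb E(\varphi\mid U)=0$. Put $\bar\varphi=\mathbb E(\varphi\mid A,B,U)$, with a version bounded by $C_0$. Then $\mathbb E\bar\varphi^2=\mathbb E(\varphi\bar\varphi)$. The function $\varphi\bar\varphi$ has mean zero under the product law in (D.3). Hence $\mathbb E\bar\varphi^2\le2C_0^2\varepsilon_R\to0$.

We may assume that $\varepsilon<1$. Fix $R$ such that the mixture information is at most $i_r(k_0)/(1-\varepsilon)$. For $k$ near $k_0$, the block effects in this mixture lie in one compact set $\mathcal C$. Applying (R4) to $n$ independent observations from the mixture gives the bound. ∎
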